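# PilotTwist: Polynomial-Time Conditioning of Lipschitz Generative Models on Nearly Linearly Many Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained generative model can serve as a prior if its sampling steps are twisted toward an observation. The ideal twist is unknown, and estimating it directly from pilot rollouts takes time exponential in the number $m$ of measurements. We show that for Gaussian random measurements, regression on unconditional rollouts recovers the ideally twisted steps in polynomial time.

The prior may be any $L$-Lipschitz image of a standard Gaussian, or a mixture of polynomially many such images. Discretized Schrödinger bridges with Gaussian source and Lipschitz drift are examples. Let the sensing matrix have independent $\mathcal N(0,1)$ entries, let $\sigma_y$ be the noise level, and put $D=\sigma_y^2/L^2$. At constant signal-to-noise ratio, $D$ is of the order of the prior's effective dimension. Suppose that $m\le D^{1-\varepsilon}$ for a fixed $\varepsilon>0$, that the signal-to-noise ratio is at most a small power of $D$, and that the model has size polynomial in $D$. Our sampler then attains any inverse-polynomial total variation error, averaged over the matrix and the observation, with $\mathrm{poly}(D)$ black-box calls. It needs neither log-concavity nor gradients. The exponent is optimal: for $m\ge D^{1+\varepsilon}$, $\exp(D^{\Omega(\varepsilon)})$ calls can be necessary.

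## 1 Introduction

Training-free conditional sampling combines a pretrained prior with a likelihood that is supplied only at inference time. Guidance methods add a likelihood gradient to the sampling dynamics and accept a bias [2]. Sequential Monte Carlo (SMC) methods remove the bias as the number of particles grows [3]. Both depend on a surrogate for the *ideal twist*, the likelihood of the observation given the current state.

Li, Qu and Liu [1] bring this approach to Schrödinger bridges. Their sampler, BridgeTwist, evaluates the likelihood at a predicted endpoint and tempers the result. They show that tempering recovers the ideal twist in an isotropic Gaussian model, and they test a second-order correction. They set pilot rollouts [5] aside as too costly. Their finite-particle bound, like the particle bounds of [4], is expressed through the quality of the surrogate. This leaves a basic question open: for a non-Gaussian prior, can a sufficiently accurate twist be computed at polynomial cost?

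In the worst case it cannot, under standard complexity assumptions [6, 7]. The general-purpose algorithms are exponential in $m$. This holds for rejection sampling [6]. It also holds for latent-space tilting, whose optimal cost is exponential in the squared Lipschitz constant of the log-likelihood [8]. Polynomial guarantees are known under additional structure, such as strong log-concavity [9], log-concavity of a transformed posterior [10], or sparsity [11]. For priors with independent coordinates, message passing handles proportionally many Gaussian measurements, with an error that is small per coordinate [12].

Our key observation concerns how the ideal twist depends on the *measurements*. The posterior is typically almost singular with respect to the prior, so no rollout resembles a posterior sample. Nevertheless, in the regime studied here, every posterior probability is nearly a clipped sum of terms that each involve a bounded number of measurements. Such a function can be fitted to unconditional rollouts and then evaluated at the actual observation.

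**Table 1.** Guarantees for posterior sampling from $m$ linear measurements.

| Method | Prior | Sensing matrix | Cost |
|---|---|---|---|
| Rejection [6] | accurate scores | any | exponential in $m$ |
| BridgeTwist [1] | bridge with bounded twists | any | set by the twist mismatch |
| Annealed Langevin [9] | strongly log-concave | any | polynomial |
| Message passing [12] | independent coordinates | Gaussian | polynomial, per-coordinate error |
| **PilotTwist** | **mixture of Lipschitz generators** | **Gaussian, $m\le D^{1-\varepsilon}$** | **polynomial** |

**Our contributions.** The positive results assume a Gaussian sensing matrix, $m\le D^{1-\varepsilon}$, and a signal-to-noise ratio of at most $D^c$ for a small constant $c$. Errors are averaged over the matrix and the observation.

- **A few measurements suffice as tests.** For every prior with Poincaré constant $\sigma_y^2/D$, a statistic that is uncorrelated with all functions of a few measurements is nearly uncorrelated with all functions of the signal (Theorem 1).
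- **Posterior expectations from prior samples.** For the same priors, polynomially many unconditional samples give the posterior expectation of any bounded observable (Proposition 1).
- **Polynomial-time conditioning.** Mixtures of Lipschitz generators of polynomial size can be conditioned in total variation, also on one-bit or otherwise quantized measurements (Theorem 2). This covers bridges with Lipschitz drift (Corollary 1).
- **A sharp exponent.** With $m\ge D^{1+\varepsilon}$ measurements, no black-box sampler is polynomial on this class (Theorem 3).

## 2 Background

**Notation.** We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\phi_v$ for the $\mathcal N(0,v)$ density, and $\mathrm{TV}$ for total variation distance. A law has *Poincaré constant* $\gamma^2$ if $\operatorname{Var}f\le\gamma^2\,\mathbb E|\nabla f|^2$ for all locally Lipschitz $f$, where $|\nabla f|$ is the local Lipschitz constant. The standard Gaussian has constant one. An $L$-Lipschitz map multiplies the constant by at most $L^2$.

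### 2.1 Bridges as Lipschitz generators

We consider priors of the form
$$X=G_J(Z)\in\mathbb R^d,\qquad Z\sim\mathcal N(0,I_n),\qquad \mathbb P(J=j)=\alpha_j,\tag{1}$$
with $J$ and $Z$ independent. The weights $\alpha_j$ are known, and the maps $G_j$ can be evaluated.

The discretized bridge prior of [1] has this form. On a grid of $[0,1]$ with steps $\Delta_i$, it is the endpoint of
$$X_{t_i}=X_{t_{i-1}}+b(t_{i-1},X_{t_{i-1}})\Delta_i+g(t_{i-1})\sqrt{\Delta_i}\,Z^{(i)},\qquad i=1,\dots,N.\tag{2}$$
A Gaussian source is one more block of $Z$. A finitely supported source, such as a collection of observed cells, is the index $J$. Suppose that $b(t,\cdot)$ is $\ell$-Lipschitz and $0\le g\le\bar g$. By the discrete Grönwall and Cauchy–Schwarz inequalities, the map from $Z$ to the endpoint is Lipschitz with
$$L=e^{\ell}\sqrt{1+\bar g^2}.\tag{3}$$

### 2.2 Measurements and the ideal twist

The matrix $A\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1)$ entries and is independent of $(J,Z)$. Its rows are $a_i$. Set
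$$\xi_i=a_i\cdot X+\sigma_y\zeta_i,$$
with independent standard Gaussian noise variables $\zeta_i$. We allow two observation models.

- In the *linear model*, $y_i=\xi_i$.
- In the *finite-alphabet model*, $y_i\sim K(\cdot\mid\xi_i)$ independently. Here $K$ is any kernel into a finite set $\mathcal Y$ that we can simulate.

We call $o_i=(a_i,y_i)$ a *row* of data and write $o_S=(o_i)_{i\in S}$.

The signal-to-noise ratio is $\mathbb E|X-\mathbb EX|^2/\sigma_y^2$. When it is of order one, $D=\sigma_y^2/L^2$ is of the order of the effective dimension $\operatorname{tr}\operatorname{Cov}(X)/L^2$.

After $i$ coordinates of $Z$ have been drawn, the ideal twist is $h_i=p(y\mid A,J,Z_{\le i})$. Multiplying the Gaussian law of $Z_i$ by $h_i/h_{i-1}$ gives its posterior transition kernel. We estimate these kernels directly.

## 3 Method

Section 3.1 states the structural result. Section 3.2 turns it into a regression procedure and a sampler. Section 3.3 gives the sampling guarantee and the matching lower bound.

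### 3.1 Testing against a few measurements

**Theorem 1.** Fix $\varepsilon\in(0,1)$ and $B\ge1$, and put $k=\lceil4(B+2)/\varepsilon\rceil$. There are $c>0$ and $D_0$, depending only on $(\varepsilon,B)$, with the following property. Let $D\ge D_0$ and $m\le D^{1-\varepsilon}$. Let $X$ have Poincaré constant $\sigma_y^2/D$ and satisfy $\mathbb E|X-\mathbb EX|^2\le D^c\sigma_y^2$. In the finite-alphabet model, every measurable $\psi(o_1,\dots,o_m)\in[-1,1]$ satisfies
$$\mathbb E\big|\mathbb E[\psi\mid X]\big|\le D^{-B}+D^{k+1}\Big(\max_{|S|<k}\mathbb E\big|\mathbb E[\psi\mid o_S]\big|\Big)^{1/2}.\tag{4}$$

The order $k$ does not depend on $m$, $d$ or the prior. We will apply (4) with $\psi$ equal to the error of a fitted predictor.

Estimators of low degree or low coordinate degree are usually studied as a restricted class for which lower bounds can be proved [13, 14]. Here they turn out to be essentially Bayes optimal. Conditional central limit theorems [21, 22] instead compare random projections with a Gaussian. We need such a comparison only for a bounded number of rows.

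The proof, in Appendix A.1, studies the $j$-th order differences of $\psi$ under the insertion of rows. The Poincaré inequality bounds each difference by its conditional mean and by higher differences. The few-row hypothesis bounds that conditional mean by lower differences. Moving up one order and back down gains a factor $m/D$, up to small losses, so the system of inequalities closes.

The tools are classical: Poisson difference calculus [17, 18], Appell products [19], and iterated Poincaré inequalities as used in higher-order concentration [20].

### 3.2 The PilotTwist sampler

**Pilot regression.** Let $t\in[0,1]$ be a label that can be simulated together with $X$. The pair $(t,X)$ is independent of $A$ and of the measurement noise. We wish to compute $\mathbb E[t\mid A,y]$.

Let $\chi(y)$ be the vector of all indicators $\mathbf 1\{y_S=\beta\}$, where $|S|=\min(k-1,m)$ and $\beta\in\mathcal Y^S$. Let $\operatorname{clip}$ denote projection onto $[0,1]$. Keeping $A$ fixed, draw independent pilots $(t^{(s)},X^{(s)})$, simulate their observations $y^{(s)}$, and put $\chi_s=\chi(y^{(s)})$. Starting from $w_1=0$, iterate
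$$w_{s+1}=w_s-\frac1{\lambda s}\Big[\big(\operatorname{clip}(w_s\cdot\chi_s)-t^{(s)}\big)\chi_s+\lambda w_s\Big].\tag{5}$$
The final iterate $w$ defines the estimate $\hat t(y)=\operatorname{clip}(w\cdot\chi(y))$.

**Proposition 1.** Assume the hypotheses of Theorem 1 and $|\mathcal Y|\le D^B$. There are $C_1,C_2$, depending only on $(\varepsilon,B)$, such that $\lambda=D^{-C_1}$ and $\lceil D^{C_2}\rceil$ pilots give
$$\mathbb E\big|\hat t(y)-\mathbb E[t\mid A,y]\big|^2\le6D^{-B}.$$

Only samples from the prior are used. In particular, the proposition applies to isotropic log-concave priors, whose Poincaré constant is $O(\log d)$ [27].

Regression on simulated pairs is familiar from approximate Bayesian computation [15, 16]. The loss behind (5) is the matching loss of [23], and the use of its first-order condition follows [24]. The new point is that polynomially many features suffice.

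**Remark 1 (Beyond variance matching).** Take $X\sim\mathcal N(0,I_D/D)$ and $\sigma_y=1$ in the linear model, with $m\le D$. The predictive law of $y$ is $\mathcal N(0,I+AA^\top/D)$, whereas a tempered plug-in twist represents it by an isotropic Gaussian. The smallest resulting Kullback–Leibler divergence is comparable to the squared norm of the traceless part of $AA^\top/D$, which is typically of order $m^2/D$. Scalar tempering therefore loses accuracy near $m=\sqrt D$, even for this prior. Raising $k$ carries pilot regression to $m=D^{1-\varepsilon}$.

**Algorithm 1: PilotTwist**

*Input:* the prior (1), the matrix $A$, the observation $y$, and a partition of $\mathbb R$ into $M$ intervals of equal Gaussian mass. In the linear model, first quantize $y$ on a fine grid. Normalize every vector of estimated probabilities, using the uniform vector if it vanishes.

1. For each component $j$, row $i$ and symbol $\beta$, estimate $\mathbb P(y_i=\beta\mid A,y_{<i},J=j)$ by pilot regression. Multiply these conditional laws to obtain $\hat p_j(y)$.
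2. Draw $J$ with probabilities proportional to $\alpha_j\hat p_j(y)$.
3. For $i=1,\dots,n$:
   - Generate pilots by completing $(J,Z_{<i})$ with fresh Gaussian coordinates.
   - For each interval $I$, estimate $\mathbb P(Z_i\in I\mid A,y,J,Z_{<i})$ by pilot regression.
   - Draw an interval from these estimates, and draw $Z_i$ from the Gaussian restricted to it.
4. Return $G_J(Z)$.

### 3.3 Accuracy and the measurement threshold

**Theorem 2.** Fix $\varepsilon\in(0,1)$ and $B\ge1$. There are $c,C,D_0>0$, depending only on $(\varepsilon,B)$, with the following property. Let $D\ge D_0$ and $m\le D^{1-\varepsilon}$, and assume that

1. each $G_j$ is $(\sigma_y/\sqrt D)$-Lipschitz;
2. $\mathbb E|G_j(Z)-\mathbb EG_j(Z)|^2\le D^c\sigma_y^2$ for each $j$;
3. $n$, the number of components, $\max_j|G_j(0)|/\sigma_y$ and, in the finite-alphabet model, $|\mathcal Y|$ are at most $D^B$.

In either observation model, Algorithm 1 can be run with at most $D^C$ generator calls, multiplications by $A$, and elementary arithmetic and sampling operations, so that its output law $\hat\pi(\cdot\mid A,y)$ satisfies
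$$\mathbb E_{A,y}\,\mathrm{TV}\big(\hat\pi(\cdot\mid A,y),\operatorname{Law}(X\mid A,y)\big)\le D^{-B}.$$
The same bound holds for the latent variables $(J,Z)$.

The mixture components may be widely separated, and each generator may be nonsmooth and noninjective. In the usual normalization, the theorem reads as follows.

**Corollary 1 (Bridges).** Fix $\varepsilon,B,\ell,\bar g$ and a noise level $\sigma>0$. Consider (2) with $\ell$-Lipschitz drift, $0\le g\le\bar g$, $N\le d^B$ and $\sup_t|b(t,0)|\le d^B$. Let the source be $\mathcal N(0,I_d)$, or a known law on at most $d^B$ points of norm at most $d^B$. Observe $y=AX_{t_N}+\sigma\zeta$, where $A$ has $m\le d^{1-\varepsilon}$ rows of independent $\mathcal N(0,1/d)$ entries. For all large $d$, the posterior law of the whole discretized path can be sampled with average total variation error $d^{-B}$, using $\mathrm{poly}(d)$ drift evaluations and other operations. The degree of the polynomial depends only on $(\varepsilon,B)$.

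This is the posterior that BridgeTwist targets, for any bounded diffusion schedule. The exponent one in the number of measurements cannot be improved for black-box generators.

**Theorem 3.** Fix $\varepsilon\in(0,1)$. Let $D$ be a large integer, $m\ge D^{1+\varepsilon}$ and $n_0=\lfloor D^{\varepsilon/6}\rfloor$. Consider any algorithm for the linear model that makes at most $2^{n_0/2}$ adaptive, exact generator calls. There is a $(\sigma_y/\sqrt D)$-Lipschitz generator on which its average total variation error is $1-o(1)$ as $D\to\infty$. This generator has $G(0)=0$, input and output dimensions at most $2D$, and signal-to-noise ratio in $[1,2]$.

## 4 Discussion

For black-box Lipschitz generators under Gaussian measurements and moderate signal-to-noise ratio, Theorems 2 and 3 place the limit of polynomial-time conditioning at $m=D^{1\pm o(1)}$. Below this limit, ordinary rollouts already contain the information needed for the ideal twist. Importance weighting cannot extract it, because it asks a single rollout to match all the measurements. Regression asks the rollouts to match only a few measurements at a time.

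**Limitations and future work.** First, the polynomial has a large degree. This is a complexity result, and we report no experiments. Second, the guarantee is an average over a Gaussian matrix and an observation drawn from the model. It does not cover fixed masks or adversarial observations. Third, the Lipschitz condition excludes directions of very large variance within a mixture component, and we have not checked it for trained image models. Fourth, the positive results concern the undersampled regime, in which the data do not identify the signal. Finally, we leave open whether polynomial time is possible when $m$ is a small constant multiple of $D$.

## Appendix A: Proofs

Appendix A.1 proves Theorem 1, and Appendix A.2 proves Proposition 1. Appendix A.3 proves Theorem 2 and Corollary 1, and Appendix A.4 proves Theorem 3. By rescaling, we take $\sigma_y=1$ throughout.

### A.1 Proof of Theorem 1

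**Lemma 1.** Let $\pi$ have compact support and Poincaré constant $\gamma^2$. Let $f$ be a Hilbert-valued function that is smooth near the support. For $p\ge4$,
$$\|f-\pi f\|_{L^p(\pi)}\le p\gamma\,\|\nabla f\|_{L^p(\pi)}.$$

*Proof.* Assume $\pi f=0$, and put $\alpha=\|f\|_p$ and $\beta=\gamma\|\nabla f\|_p$. Summing the Poincaré inequality over coordinates gives $\pi|f|^2\le\beta^2$. Hence
$$(\pi|f|^{p/2})^2\le\pi|f|^2\,\pi|f|^{p-2}\le\beta^2\alpha^{p-2}.$$
The Poincaré and Hölder inequalities give $\operatorname{Var}(|f|^{p/2})\le(p^2/4)\beta^2\alpha^{p-2}$. Adding the two bounds yields $\alpha^2\le(1+p^2/4)\beta^2$. ∎

**Conventions.** Let $\delta$ be the maximum appearing in (4). If $m<k$, then $\delta\ge\mathbb E|\psi|$ and (4) is immediate, so assume $m\ge k$.

Averaging $\psi$ over permutations of the rows preserves $\mathbb E[\psi\mid X]$ and does not increase $\delta$. We therefore take $\psi$ symmetric. We also center $X$, replacing $K(\cdot\mid\xi)$ by $K(\cdot\mid\xi+a\cdot\mathbb EX)$. The argument allows the kernel to depend on $a$.

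Put
$$\eta=\frac mD\le D^{-\varepsilon},\qquad\bar v=1+\mathbb E|X|^2,\qquad R=\Big\lceil\frac{2(k+B+2)}\varepsilon\Big\rceil,$$
$$\Gamma=8(k+B+3),\qquad\tau^2=\Gamma\bar v\log D,\qquad p=k(\tau^2+4\bar v).$$
The letter $C$ denotes constants depending only on $(\varepsilon,B)$. The letter $\Lambda$ denotes quantities of the form $(\bar v\log D)^C$. Both may change from line to line. Only finitely many occur, so we can choose $c$ and then $D_0$ such that every $\Lambda$ is at most $D^{\varepsilon/16}$.

The proof has seven steps. Steps 1–3 study a bounded number of rows. Step 4 introduces the differences of $\psi$. Steps 5 and 6 relate differences of different orders, and Step 7 solves the resulting inequalities.

**Step 1: truncate and reparametrize.** A Poincaré inequality implies exponential concentration of Lipschitz functions [26]. Thus $\big||X|-\mathbb E|X|\big|\le D^{-1/4}$ except with probability $e^{-D^{1/5}}$. Also $\operatorname{Var}|X|\le1/D$. Outside the exceptional event,
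$$\big|1+|X|^2-\bar v\big|\le(\log D)^{-2}.$$

Let $x$ be the radial projection of $X$ onto the ball $\{1+|x|^2\le\bar v+(\log D)^{-2}\}$. Put $v=1+|x|^2$, and let $\pi$ be the law of $\theta=(x,v)$. The map $X\mapsto\theta$ is $3\sqrt{\bar v}$-Lipschitz. Hence $\pi$ has compact support and Poincaré constant $\gamma^2=9\bar v/D$. Uniformly over $|\xi|\le\tau$,
$$\frac{\phi_v(\xi)}{\phi_{\bar v}(\xi)}\le2\sqrt{\bar v}\ \text{ always},\qquad\frac{\phi_v(\xi)}{\phi_{\bar v}(\xi)}=1+o(1)\ \text{ outside the exceptional event}.\tag{6}$$

We now treat $x$ and $v$ as free parameters. For $v>|x|^2$, let $\mathcal N_\theta$ denote the centered Gaussian law of $(a,\xi)$, and also its density, with covariance
$$\Sigma_\theta=\begin{pmatrix}I&x\\x^\top&v\end{pmatrix}.$$
On the support of $\pi$, this is the law of $(a,\xi)$ given the signal $x$. All estimates below are made on that support, while derivatives in $\theta$ are taken in $\mathbb R^{d+1}$.

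Restrict $\mathcal N_\theta$ to $\{|\xi|\le\tau\}$ and draw $y$ from $K$. Let $P_\theta$ be the resulting subprobability law of $o=(a,y)$. Since $v\le2\bar v$, its missing mass is at most $2D^{-\Gamma/4}$.

Let $Q$ be the probability law obtained in the same way from $\mathcal N_{(0,\bar v)}$, without restriction. Then
$$\Phi_\theta(o):=\frac{dP_\theta}{dQ}(o)=\mathbb E_Q[\tilde\Phi_\theta\mid o],\qquad\tilde\Phi_\theta(a,\xi)=\mathbf 1\{|\xi|\le\tau\}\frac{\phi_{v-|x|^2}(\xi-a\cdot x)}{\phi_{\bar v}(\xi)}.$$
On the support of $\pi$, both functions are at most $\sqrt{\bar v}\,D^{\Gamma/2}$.

**Step 2: bound the derivatives of one row.** Gaussian densities satisfy
$$\partial_{x_i}\mathcal N_\theta=\partial_{a_i}\partial_\xi\mathcal N_\theta,\qquad\partial_v\mathcal N_\theta=\tfrac12\partial_\xi^2\mathcal N_\theta.$$
For a unit tensor $H$ of order $r\le R$, it follows that $\langle H,\nabla_\theta^r\mathcal N_\theta\rangle=\langle H',\nabla_{(a,\xi)}^{2r}\mathcal N_\theta\rangle$ with $|H'|\le1$. Moreover $\Sigma_\theta^{-1}=\operatorname{diag}(I,0)+(-x,1)(-x,1)^\top$ has operator norm at most $3\bar v$. Orthogonality of Hermite polynomials gives
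$$\int\Big\langle H,\frac{\nabla_\theta^r\mathcal N_\theta}{\mathcal N_\theta}\Big\rangle^2d\mathcal N_\theta\le(2r)!\,(3\bar v)^{2r}\le\Lambda.\tag{7}$$

We also need a first-derivative bound in $L^2(Q)$. Let $w=(w_x,w_v)$ be a unit vector, and put $\zeta=\xi-a\cdot x$. Then
$$\partial_w\log\mathcal N_\theta=(a\cdot w_x)\zeta+(w_v/2-x\cdot w_x)(\zeta^2-1).$$
Consequently $\phi_1(\zeta)(\partial_w\log\mathcal N_\theta)^2\le C((a\cdot w_x)^2+\bar v)$. Gaussian conditioning gives $\mathbb E[(a\cdot w_x)^2\mid\xi]\le1+\xi^2$ under $\mathcal N_\theta$. By Jensen's inequality and (6),
$$\|\partial_w\Phi_\theta\|_{L^2(Q)}^2\le\int\tilde\Phi_\theta\,(\partial_w\log\mathcal N_\theta)^2\,d\mathcal N_\theta\le C(\tau^2+\bar v)\int_{-\tau}^{\tau}\frac{\phi_v}{\phi_{\bar v}}\,d\xi\le\Lambda.\tag{8}$$

**Step 3: show that a few rows are nearly independent.** For $|S|<k$, define
$$\Phi_S=\prod_{i\in S}\Phi_\theta(o_i),\qquad z_S=\pi\Phi_S,\qquad d\pi_S=\frac{\Phi_S}{z_S}\,d\pi.$$
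Call $o_S$ *good* if $z_V\in[1/2,2]$ for all $V\subseteq S$, and *bad* otherwise. Subtuples of a good tuple are good. For a good tuple, $d\pi_S/d\pi\le2(\sqrt{\bar v}D^{\Gamma/2})^k\le e^p$. Therefore
$$\|f\|_{L^2(\pi_S)}\le\|f\|_{L^p(\pi_S)}\le e\,\|f\|_{L^p(\pi)}.\tag{9}$$
We claim that
$$\int_{\rm bad}z_S\,dQ^S\le CD^{-\Gamma/2}.\tag{10}$$

Fix $V\subseteq S$ and values $\xi_i\in[-\tau,\tau]$ for $i\in V$. Consider $\tilde z(a_V)=\pi\prod_{i\in V}\tilde\Phi_\theta(a_i,\xi_i)$ as a function of independent standard Gaussian vectors $a_i$. It is at most $D^C$. By (6), its mean is
$$\pi\prod_{i\in V}\frac{\phi_v(\xi_i)}{\phi_{\bar v}(\xi_i)}=1+o(1).$$

The seminorm $a\mapsto(\pi(a\cdot x)^2)^{1/2}$ is $D^{-1/2}$-Lipschitz and has Gaussian mean at most $\sqrt{\bar v}$. Hence the convex set
$$\mathcal C=\{a_V:\pi(a_i\cdot x)^2\le4\bar v\text{ for all }i\in V\}$$
has probability at least $1-ke^{-D/2}$.

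On $\mathcal C$, the energy $\mathcal E=\frac12\sum_i(\xi_i-a_i\cdot x)^2$ satisfies $\pi\mathcal E\le p$. By Jensen's inequality, the law $\pi'\propto e^{-\mathcal E}\pi$ has density at most $e^p$ with respect to $\pi$. Tilting by $e^{-\mathcal E}$ lowers the mean of $\mathcal E$, so $\pi'\mathcal E\le p$. For a unit vector $u$,
$$|u\cdot\nabla_{a_i}\log\tilde z|=\big|\pi'[(\xi_i-a_i\cdot x)(u\cdot x)]\big|\le e\sqrt{2p}\,\|u\cdot x\|_{L^p(\pi)}\le\Lambda D^{-1/2}.$$
The last bound uses Lemma 1 and $|\pi(u\cdot x)|\le D^{-1/2}$.

Extend $\log\tilde z$ from $\mathcal C$ to a $\Lambda D^{-1/2}$-Lipschitz function $f\le C\log D$. Then $\mathbb Ee^f=1+o(1)$. Gaussian concentration gives $0\le\log\mathbb Ee^f-\mathbb Ef\le\Lambda/D$, and so $\mathbb Ef=o(1)$. It follows that $|\tilde z-1|\le1/4$ except with probability $Ce^{-D/\Lambda}$.

Let $\varphi(z)=(|z-1|-1/4)_+$, which is convex. Under $Q$, each $|\xi_i|$ exceeds $\tau$ with probability at most $2D^{-\Gamma/2}$, and then $\tilde z=0$. Since $z_V=\mathbb E_Q[\tilde z\mid o_V]$,
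$$\mathbb E_Q\varphi(z_V)\le\mathbb E_Q\varphi(\tilde z)\le CD^{-\Gamma/2}.$$
For nonnegative $z\notin[1/2,2]$ we have $z\le3\varphi(z)$. Integrating $z_S$ over $o_{S\setminus V}$ gives at most $z_V$. A union bound over $V$ proves (10).

**Step 4: introduce Poisson differences.** Extend $\psi$ to finite point configurations by setting it to zero unless there are exactly $m$ points. Let $\mathcal P_\theta$ be a Poisson process with intensity $mP_\theta$. For $|S|=j$, define
$$F_j(\theta;o_S)=\sum_{T\subseteq S}(-1)^{j-|T|}\,\mathbb E\,\psi(\mathcal P_\theta\cup o_T),\qquad e_j^2=\int\!\!\int F_j^2\,dP_\theta^{\otimes j}\,d\pi.$$
We abbreviate $F_{|T|}(\theta;o_T)$ to $F_T$. Note that $|F_j|\le2^j$.

We use two facts about a bounded functional $f$ of a Poisson process with finite intensity $\nu$. Write $f_u$ for its expected $u$-th difference under point insertion.

- The Fock space identity [17, Theorem 1.1] is $\mathbb E_\nu f^2=\sum_{u\ge0}\frac1{u!}\int f_u^2\,d\nu^{\otimes u}$.
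- For another finite intensity $\nu'$, the perturbation formula [18] is $\mathbb E_{\nu'}f=\sum_{u\ge0}\frac1{u!}\int f_u\,d(\nu'-\nu)^{\otimes u}$.

Apply the first fact to $\psi$, and to its $j$-th difference at a fixed $o_S$. This gives
$$e_j\le\sqrt{j!}\,m^{-j/2},\qquad\|F_{j+u}(\theta;o_S,\cdot)\|_{L^2(P_\theta^{\otimes u})}\le2^j\sqrt{u!}\,m^{-u/2}.\tag{11}$$
The second fact gives
$$F_j(\theta';o_S)=\sum_{u\ge0}\frac{m^u}{u!}\int F_{j+u}(\theta;o_S,\cdot)\,d(P_{\theta'}-P_\theta)^{\otimes u}.$$
This series is entire in the signed measure $P_{\theta'}-P_\theta$, which depends smoothly on $\theta'$ in total variation norm.

Differentiate $r$ times at $\theta'=\theta$, where $1\le r\le R$. There is one term for each partition of the $r$ derivatives into $u\le r$ blocks. That term is $m^u$ times the integral of $F_{j+u}$ against $u$ differentiated row measures, one per block. Pair it with a unit tensor, apply Cauchy–Schwarz, and drop the truncation from the factor containing the derivatives. The second-moment operator of a tensor product of independent blocks is the tensor product of their second-moment operators. Thus (7) yields
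$$|\nabla^rF_j(\theta;o_S)|\le\Lambda\sum_{u=1}^rm^u\,\|F_{j+u}(\theta;o_S,\cdot)\|_{L^2(P_\theta^{\otimes u})}\le\Lambda m^{r/2}\qquad(j<k).\tag{12}$$

We next express the two sides of (4) in these terms. For $|V|<k$, put
$$g_V(o_V)=\pi\big[\Phi_V\,\mathbb E\psi(\mathcal P_\theta\cup o_V)\big]=\sum_{T\subseteq V}\pi[F_T\Phi_V].\tag{13}$$
Without the projection and truncation of Step 1, the signed measure $g_VQ^V$ would be the law of $o_V$ multiplied by
$$\mathbb P(\mathrm{Poisson}(m)=m-|V|)\,\mathbb E[\psi\mid o_V].$$
The original and modified experiments can be coupled to agree except with probability $CD^{1-\Gamma/4}$. Since $\mathbb P(\mathrm{Poisson}(m)=m)\ge1/(e\sqrt m)$, this coupling gives
$$\|g_V\|_{L^1(Q^V)}\le\delta+CD^{1-\Gamma/4},\qquad\mathbb E\big|\mathbb E[\psi\mid X]\big|\le e\sqrt m\,\big(e_0+CD^{1-\Gamma/4}\big).\tag{14}$$

**Step 5: bound a difference by its conditional mean and higher differences.** Fix a good $o_S$ with $|S|=j<k$. For $r<R$, inequality (9) and Lemma 1 give
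$$\|\nabla^rF_S\|_{L^p(\pi)}\le|\pi_S\nabla^rF_S|+(1+e)\|\nabla^rF_S-\pi\nabla^rF_S\|_{L^p(\pi)}\le|\pi_S\nabla^rF_S|+4p\gamma\|\nabla^{r+1}F_S\|_{L^p(\pi)}.$$
Iterate from $r=0$ to $r=R-1$. Bound the derivative of order $R$ by the uniform estimate in (12), and use (9) once more. We obtain
$$\|F_S\|_{L^2(\pi_S)}\le\Lambda\Big(|\pi_SF_S|+\sum_{r=1}^{R-1}D^{-r/2}\|\nabla^rF_S\|_{L^2(\pi_S)}+\eta^{R/2}\Big).$$

Put $\omega=m/\sqrt D$ and
$$\mu_j^2=\int_{\rm good}(\pi_SF_S)^2\,z_S\,dQ^S.$$
Take the $L^2(z_SQ^S)$ norm of the preceding inequality over good tuples. Use the first bound in (12), together with $D^{-r/2}m^u\le\omega^u$ for $u\le r$. On bad tuples, use (10) and $|F_j|\le2^j$. The result is
$$e_j\le\Lambda\Big(\mu_j+\sum_{u=1}^R\omega^ue_{j+u}+\eta^{R/2}+D^{-\Gamma/4}\Big).\tag{15}$$

**Step 6: bound the conditional mean by lower differences.** For $|U|<k$, define the Appell product $W_U(\theta;o_U)$ as the coefficient of $\prod_{i\in U}t_i$ in
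$$\frac{\exp\sum_it_i\Phi_\theta(o_i)}{\pi\exp\sum_it_i\Phi_\theta(o_i)}.$$
Let $c_U$ be the same coefficient in the reciprocal of the denominator. Then $W_\emptyset=1$, $\pi W_U=0$ for $U\ne\emptyset$, and
$$W_U=\sum_{V\subseteq U}c_{U\setminus V}\Phi_V,\qquad\nabla W_U=\sum_{i\in U}W_{U\setminus\{i\}}\nabla\Phi_\theta(o_i).$$
Each $c_U$ is a fixed polynomial in the $z_V$ with $V\subseteq U$. Hence $|c_U|\le C$ on good tuples.

We claim that every Hilbert-valued $h\in L^2(Q^U)$ satisfies
$$\Big\|\int hW_U\,dQ^U\Big\|_{L^p(\pi)}\le\Lambda D^{-|U|/2}\|h\|_{L^2(Q^U)}.\tag{16}$$
This is trivial for $U=\emptyset$. Otherwise the integral has $\pi$-mean zero, and Lemma 1 bounds its norm by $p\gamma$ times the norm of its gradient. By (8), $\nabla\Phi_\theta$ has operator norm at most $\Lambda$ as a map from $\mathbb R^{d+1}$ to $L^2(Q)$. The Hilbert–Schmidt norm of the gradient is therefore at most
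$$\Lambda\sum_{i\in U}\Big\|\int hW_{U\setminus\{i\}}\,dQ^{U\setminus\{i\}}\Big\|_{L^2(Q(do_i))}.$$
Absorb $L^2(Q(do_i))$ into the Hilbert space in which $h$ takes its values. Since $p\gamma\le\Lambda D^{-1/2}$, induction on $|U|$ proves (16).

Now multiply (13) by $c_{S\setminus V}$ and sum over $V\subseteq S$. The formula for $W_U$ gives
$$\sum_{V\subseteq S}c_{S\setminus V}\,g_V=\sum_{T\subseteq S}\pi[F_T\Phi_TW_{S\setminus T}].$$
On good tuples, isolating the term $T=S$ yields
$$z_S\,\pi_SF_S=\sum_{V\subseteq S}c_{S\setminus V}\,g_V-\sum_{T\subsetneq S}z_T\,\pi_T[F_TW_{S\setminus T}].\tag{17}$$

We take the $L^2(Q^S)$ norm of (17) over good tuples. The left side has norm at least $\mu_j/\sqrt2$, because $z_S\ge1/2$. In the first sum, $|g_V|\le z_V\le2$. By (14), that sum has norm at most $C(\sqrt\delta+D^{1/2-\Gamma/8})$.

For the second sum, fix a good $o_T$ and put $U=S\setminus T$. Duality, Cauchy–Schwarz, (9) and (16) give
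$$\big\|\pi_T[F_TW_U]\big\|_{L^2(Q^U)}=\sup_{\|h\|=1}\pi_T\Big[F_T\int hW_U\,dQ^U\Big]\le\Lambda D^{-|U|/2}\|F_T\|_{L^2(\pi_T)}.$$
Square this, multiply by $z_T^2\le2z_T$, and integrate over good $o_T$. The term indexed by $T$ thus has norm at most $\Lambda D^{-|U|/2}e_{|T|}$. Altogether,
$$\mu_j\le\Lambda\Big(\sum_{i<j}D^{-(j-i)/2}e_i+\sqrt\delta+D^{1/2-\Gamma/8}\Big).\tag{18}$$

**Step 7: solve the inequalities.** Put $q_j=\omega^je_j$. We have $\omega\le\sqrt D$ and $\omega/\sqrt D=\eta$. Combining (15) and (18) gives, for $j<k$,
$$q_j\le\Lambda\Big(\sum_{u=1}^Rq_{j+u}+\sum_{i<j}\eta^{j-i}q_i+\rho\Big),\qquad\rho=D^{k/2}\big(\eta^{R/2}+D^{1/2-\Gamma/8}+\sqrt\delta\big).$$
For $k\le j\le k+R$, the first bound in (11) gives $q_j\le\Lambda\eta^{k/2}$.

Let $\kappa=D^{\varepsilon/4}$, so that $\eta\le\kappa^{-4}$ and $R\Lambda^2\le\kappa/8$ for large $D$. Set $q^*=\max_{j<k}\kappa^jq_j$. Multiply the inequality for $q_j$ by $\kappa^j$ and sum the two geometric series. This gives
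$$q^*\le\Lambda\Big(\frac2\kappa+2\eta\kappa\Big)q^*+\frac{\kappa^{k+1}}8\big(\eta^{k/2}+\rho\big).$$
The coefficient of $q^*$ on the right is at most $1/2$. By the choices of $k$, $R$ and $\Gamma$,
$$\kappa^k\eta^{k/2}\le D^{-B-2},\qquad\kappa^k\rho\le2D^{-B-2}+D^k\sqrt\delta.$$
Hence $e_0\le q^*\le D^{1/4}(D^{-B-2}+D^k\sqrt\delta)$. Substituting this into (14), with $m\le D$, proves (4) for large $D$. ∎

### A.2 Proof of Proposition 1

Write $\bar t=\mathbb E[t\mid A,y]$ and $H(s)=\int_0^s\operatorname{clip}(u)\,du$. For fixed $A$, iteration (5) is stochastic gradient descent on the $\lambda$-strongly convex function
$$w\mapsto\mathbb E\big[H(w\cdot\chi)-t\,w\cdot\chi\mid A\big]+\tfrac\lambda2|w|^2.$$
Let $w^*=w^*(A)$ be its minimizer. Put $f=w^*\cdot\chi(y)$ and $\psi=\bar t-\operatorname{clip}f$. Then $\psi$ is a function of the rows with values in $[-1,1]$. The first-order condition is
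$$\mathbb E[\psi\chi\mid A]=\lambda w^*.$$

If $f>1$ then $\psi\le0$, and if $f<0$ then $\psi\ge0$. Thus $\psi f\le\psi\operatorname{clip}f$, and
$$0\le\lambda|w^*|^2=\mathbb E[\psi f\mid A]\le\mathbb E[\psi\operatorname{clip}f\mid A]\le1.\tag{19}$$
In particular $|\mathbb E[\psi\chi\mid A]|\le\sqrt\lambda$. For every set $S$ used in the features, Cauchy–Schwarz gives
$$\mathbb E\big|\mathbb E[\psi\mid o_S]\big|\le\mathbb E\sum_{\beta\in\mathcal Y^S}\big|\mathbb E[\psi\mathbf 1\{y_S=\beta\}\mid A]\big|\le|\mathcal Y|^{k/2}\sqrt\lambda.$$
Jensen's inequality extends this bound to smaller sets.

The rows are conditionally independent of $t$ given $X$. Using (19) and then Theorem 1,
$$\mathbb E\psi^2\le\mathbb E[\psi\bar t]=\mathbb E[\psi t]\le\mathbb E\big|\mathbb E[\psi\mid X]\big|\le D^{-B}+D^{k+1}|\mathcal Y|^{k/4}\lambda^{1/4}.$$
This is at most $2D^{-B}$ when $C_1$ is large enough.

It remains to bound the optimization error. We have $|\chi|^2\le D^k$. Induction in (5) gives $\lambda|w_s|\le D^{k/2}$, so every stochastic gradient has squared norm at most $4D^k$. For a $\lambda$-strongly convex objective with squared gradient bound $G^2$, steps $1/(\lambda s)$ give $\mathbb E|w_s-w^*|^2\le4G^2/(\lambda^2s)$ [25, Lemma 1]. Therefore
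$$\mathbb E|\hat t-\operatorname{clip}f|^2\le\frac{16D^{2k}}{\lambda^2s}\le D^{-B}$$
when $C_2$ is large enough. Combining the two errors proves the proposition. ∎

### A.3 Proof of Theorem 2 and Corollary 1

We use three elementary facts.

- If two joint laws are within total variation $\delta$, their conditional laws are within $2\delta$ on average.
- The distance between two sequentially generated laws is at most the sum of the expected distances between their transition kernels. The expectations may be taken under the first law.
- Normalizing a nonnegative estimate of a probability vector at most doubles its $\ell^1$ error.

We begin with the finite-alphabet model. Apply Proposition 1 with an exponent $B'\ge B$, to be chosen below. Let $c'$ be its signal-to-noise exponent, and take $c=c'/2$. Each regression then has mean absolute error at most $\delta_0=\sqrt6\,D^{-B'/2}$.

**Step 1: draw the component.** Fix $j$, and let $p_j$ be the law of $y$ given $A$ and $J=j$. The component $G_j(Z)$ has Poincaré constant $1/D$. Conditional on $a_i$, the label $\mathbf 1\{y_i=\beta\}$ and the first $i-1$ rows satisfy the hypotheses of Proposition 1. Therefore
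$$\mathbb E\,\mathrm{TV}(p_j,\hat p_j)\le m|\mathcal Y|\delta_0.$$
Given $A$ and the pilots, $\hat p_j$ is a probability law that does not depend on the observed $y$. The joint laws $\alpha_jp_j(y)$ and $\alpha_j\hat p_j(y)$ obey the same bound. Hence $J$ is drawn with average error at most $2m|\mathcal Y|\delta_0$.

**Step 2: draw an interval.** Under the true joint law, $(J,Z_{<i})$ is independent of $A$. Conditional on these variables, $X$ is still a $D^{-1/2}$-Lipschitz image of a Gaussian.

The square root of its conditional total variance is a $D^{-1/2}$-Lipschitz function of $Z_{<i}$, with mean at most $D^{c/2}$. By Gaussian concentration, the conditional total variance is at most $(D^{c/2}+1)^2\le D^{c'}$, except with probability $e^{-D/2}$. Outside this event, Proposition 1 applies to each label $\mathbf 1\{Z_i\in I\}$. The interval is therefore drawn with average error at most $M\delta_0+e^{-D/2}$.

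**Step 3: draw a point in the interval.** Let $Z'$ be obtained from $Z$ by redrawing $Z_i$ from the Gaussian restricted to its interval. The bounded intervals have total length at most $2\sqrt{2\log M}$. On the two unbounded intervals, the conditional variance is at most one. Hence
$$\mathbb E(Z_i-Z_i')^2\le\frac{8\log M+4}M.$$
By data processing and convexity of relative entropy, the mutual information between $Z_i$ and $y$, given $A$, $J$, $Z_{<i}$ and the interval, is at most
$$\tfrac12\mathbb E\big|A\big(G_J(Z)-G_J(Z')\big)\big|^2\le\frac m{2D}\,\mathbb E(Z_i-Z_i')^2\le\frac{4\log M+2}M.$$
By Pinsker's inequality, ignoring $y$ within the interval costs at most $\sqrt{(2\log M+1)/M}$.

**Step 4: sum the errors.** The average error for $(J,Z)$, and hence for $X$, is at most
$$2m|\mathcal Y|\delta_0+n\Big(M\delta_0+e^{-D/2}+\sqrt{(2\log M+1)/M}\Big).$$
Take $M=\lceil D^{4B+1}\rceil$, and then take $B'$ large enough. The sum is at most $D^{-B}$ for large $D$. There are polynomially many regressions, each with polynomially many pilots and features. This proves the finite-alphabet case.

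**Step 5: treat the linear model.** Quantize $[-M',M']$ into cells of length $1/M'$, with one further symbol for overflow. Let $\tilde\xi_i$ be uniform on the cell of $\xi_i$, and let it have a fixed law outside $[-M',M']$ in case of overflow.

Given $(J,Z,A)$, the density of $\xi_i$ is a translate of $\phi_1$, and $\int|\phi_1'|\le1$. Replacing $\xi$ by $\tilde\xi$ therefore changes the joint law of $(J,Z,A,\xi)$ by at most
$$m\Big(\frac1{M'}+\frac{\mathbb E\xi_1^2}{M'^2}\Big)$$
in total variation. Assumption 3 makes $\mathbb E\xi_1^2$ polynomial in $D$, so a polynomial $M'$ brings this below $D^{-B}/4$.

The posterior given $\tilde\xi$ equals the posterior given the quantized data. It is thus within $D^{-B}/2$ of the posterior given $\xi$, on average. Applying the finite-alphabet case with a larger $B$ completes the proof. ∎

**Proof of Corollary 1.** Multiply the observations by $\sqrt d$, so that the noise level becomes $\sigma\sqrt d$. With $L$ from (3), we have $D=d\sigma^2/L^2$.

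Each component has covariance at most $L^2I$. Its signal-to-noise ratio is therefore at most the constant $L^2/\sigma^2$. The latent dimension is at most $(N+1)d$, and $|G_j(0)|\le2e^\ell d^B$. For large $d$ we have $m\le D^{1-\varepsilon/2}$. Theorem 2 then applies with parameters $(\varepsilon/2,B+2)$. The path is a function of $(J,Z)$, so it inherits the bound for the latent variables. ∎

### A.4 Proof of Theorem 3

We adapt the idea of [6], that a posterior sampler can invert a function, to a Lipschitz generator.

Let $\varpi$ be a uniformly random permutation of $\{\pm1\}^{n_0}$. For $z\in\mathbb R^{n_0}$ and $z'\in\mathbb R^D$, put $r(z)=\min_i|z_i|$ and
$$G(z,z')=\Big(\frac{r(z)\,\varpi(\operatorname{sign}z)}{2\sqrt{n_0D}},\ \frac z{mn_0},\ \frac{z'}{\sqrt D}\Big).$$
The first block is $(2\sqrt D)^{-1}$-Lipschitz on each orthant and vanishes on the orthant boundaries. It is therefore globally Lipschitz with the same constant. It follows that $G$ is $D^{-1/2}$-Lipschitz and that $1\le\mathbb E|X-\mathbb EX|^2\le\mathbb E|X|^2\le2$.

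**Step 1: the data reveal the image.** Write $(Z,Z')$ for the latent vector, and let $s=\varpi(\operatorname{sign}Z)$. With probability at least $1-n_0^{-1/2}$, we have $r(Z)\ge n_0^{-3/2}$. Every coordinate of the first block of $X$ then has magnitude at least $1/(2n_0^2\sqrt D)$.

Each coordinate of $A^\top y/m$ estimates the corresponding coordinate of $X$ with mean squared error at most $(1+2\mathbb E|X|^2)/m\le5/m$. Let $\hat s$ be the sign vector of the first block of $A^\top y$. Markov's inequality and a union bound give
$$\mathbb P(\hat s\ne s)\le n_0^{-1/2}+20n_0^5D/m=o(1).$$

Let $E$ be the event that $\varpi$ maps the sign vector of a sample's second block to $\hat s$. A posterior sample has the same joint law with $(A,y)$ as $X$ does. It therefore satisfies $E$ with probability $1-o(1)$.

**Step 2: the algorithm cannot find the preimage.** Remove the contribution of the second block from $y$. This changes the experiment by at most $(mn_0)^{-1/2}$ in total variation.

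The modified data depend on $(\varpi,Z)$ only through $s$ and $r(Z)$. This pair is independent of $\varpi$, and $s$ is uniform. Each call to $G$ can be simulated with one evaluation of $\varpi$. Finding $\varpi^{-1}(s)$ with $2^{n_0/2}$ such evaluations succeeds with probability at most $(2^{n_0/2}+1)2^{-n_0}$.

The algorithm's output thus satisfies $E$ with probability $o(1)$. Its total variation error, averaged over $\varpi$, $A$ and $y$, is $1-o(1)$. Some fixed $\varpi$ attains at least this average. ∎
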